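\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\lap}{\mathcal{L}}
\newcommand{\rwlap}{\mathcal{L}_{rw}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\graphx}{\mathcal{G}_x}
\newcommand{\pathx}{\mathcal{H}_x}
\newcommand{\fnorm}{\|f_X\|_\infty}
\newcommand{\sknn}{s_{k\mathrm{NN}}}

\title{Stability of one-point graph splines using a mean value property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fuselier, Ward, and Zhao proved that on any finite weighted graph, the random walk Laplacian spline with one unknown vertex has Lebesgue constant at most $3$, and that it obeys a finer bound involving local differences of the data. We obtain both bounds from a single chain of inequalities, without computing the spline. The proof compares the Laplacian of the spline at the unknown vertex with its Laplacian at one neighbor. The mean value property behind this comparison also gives short proofs of their Lipschitz estimates for splines on path subgraphs.
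\end{abstract}

{\small\textbf{\textit{MSC---}} 05C90, 41A05, 41A15, 65D07}

\section{Introduction}

Variational splines extend data from some of the vertices of a graph to the rest by making a discrete derivative as small as possible \cite{pesenson,wnw}. Fuselier, Ward, and Zhao \cite{fwz} use them to interpolate in a metric space, attaching each evaluation point to a graph of data sites as the only unknown vertex. Such a spline can overshoot the data, and one would like to know by how much. The stability theorem of \cite[Section 4.4]{fwz}, which we regard as the main result of that paper, answers this for the random walk Laplacian on an arbitrary finite graph. The overshoot is controlled by local differences of the data, and the Lebesgue constant is at most $3$.

The proof in \cite{fwz}, the only earlier one known to us, solves the normal equation, expands the numerator of the resulting quotient as a double sum, and regroups it until one part can be matched with the denominator. Here we leave the normal equation unsolved. It says that the Laplacian of the spline at the unknown vertex is an average of its values at the neighbors. The value at some neighbor is therefore at least as large, and this one inequality gives the theorem at full strength.

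The averaging property is itself well known. Pesenson \cite[Theorem 2.2]{pesenson} showed, for the (possibly shifted) normalized Laplacian of an unweighted graph, that variational splines are polyharmonic away from the data sites. In mesh fairing, iterating a discrete Laplacian and splitting a fourth-order equation into two second-order ones are standard techniques \cite{kcvs,sk}. Passing from an average to one of its terms is the usual step in the discrete maximum principle. Our contribution is to apply these ideas to the estimates of \cite{fwz}. The proofs below do not rely on any cited result.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:interp} defines the splines and derives the mean value property. The stability theorem is proved in Section~\ref{sec:stability}; the complete argument consists of Lemma~\ref{lem:mean} and the proof of Theorem~\ref{thm:main}. The remaining material is supplementary. We check that the constant $3$ is sharp, and we bound the standard Laplacian spline in terms of edge lengths and numbers of neighbors. Then, in Section~\ref{sec:lip}, we shorten the proofs of the three Lipschitz estimates of \cite{fwz} on path subgraphs. We do not revisit the energy estimate or the results on the choice of weights in that paper.

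\section{Preliminaries}\label{sec:prelim}

Our notation follows \cite{fwz}.

\subsection{Graph Laplacians}

All graphs are finite and undirected, with positive edge weights $w(v,y)$ and without loops or isolated vertices. We write $v\sim y$ for adjacency, $d_y=\sum_{v\sim y}w(v,y)$ for the degree of $y$, and $D$ for the diagonal matrix of degrees. The \emph{standard} and \emph{random walk} Laplacians act on a real function $s$ on the vertices by
\[
\lap s(y)=\sum_{v\sim y}w(v,y)\bigl(s(y)-s(v)\bigr),
\qquad
\rwlap s=D^{-1}\lap s.
\]
The matrix $\lap$ is symmetric, and $\rwlap s(y)$ equals $s(y)$ minus a weighted average of $s$ over the neighbors of $y$.

\subsection{Data in a Metric Space}

Let $X$ be a finite subset of a metric space $(\mathcal{X},\rho)$, and let $\graph$ be a graph with vertex set $X$. We are given $f:X\to\mathbb{R}$, and we put $\fnorm=\max_{y\in X}|f(y)|$. For an evaluation point $x\notin X$, let $\graphx$ be any graph with vertex set $X\cup\{x\}$. The weights in \cite{fwz} are $w(v,y)=1/\rho(v,y)$. We use these as well, except in Lemma~\ref{lem:mean} and Theorem~\ref{thm:main}, where any positive weights are allowed.

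\section{The Interpolant and Its Mean Value Property}\label{sec:interp}

\begin{definition}
Among the functions $s$ on $\graphx$ that agree with $f$ on $X$, the \emph{standard Laplacian spline} $s_{\lap}$ and the \emph{random walk spline} $s_{\rwlap}$ are the minimizers of
\[
(\lap s)^\top(\lap s)
\qquad\text{and}\qquad
(\rwlap s)^\top D\,(\rwlap s)=(\lap s)^\top D^{-1}(\lap s),
\]
respectively.
\end{definition}

Each energy is a quadratic polynomial in the one free value $s(x)$, and its leading coefficient is positive because $d_x>0$. So the minimizer exists and is unique. In particular, it changes sign when $f$ does.

\begin{lemma}\label{lem:mean}
Let $\Psi$ be $\lap$ or $\rwlap$, and let $u=\Psi s_\Psi$. Then
\begin{equation}\label{eq:mean}
u(x)=\sum_{y\sim x}\frac{w(x,y)}{d_x}\,u(y).
\end{equation}
In particular, $u(x)\le u(y)$ for some neighbor $y$ of $x$.
\end{lemma}

\begin{proof}
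Write $\Psi=B\lap$ with $B=I$ or $B=D^{-1}$. As $\lap$ is symmetric, the energy is $s^\top\lap B\lap s$, and its gradient at $s_\Psi$ is $2\lap u$. The $x$-component of the gradient vanishes at the minimizer. Thus $\lap u(x)=0$, which is \eqref{eq:mean}.
\end{proof}

\section{Estimates for the Interpolants}

\subsection{Stability on General Graphs}\label{sec:stability}

We measure the local variation of the data at a site $y\in X$ by
\[
g(y)=\sum_{v\sim y,\ v\in X}\frac{w(v,y)}{d_y}\bigl(f(y)-f(v)\bigr),
\]
where adjacency and degrees are those of $\graphx$.

\begin{theorem}[{\cite[Section 4.4]{fwz}}]\label{thm:main}
For every graph $\graphx$ on $X\cup\{x\}$ and every $f:X\to\mathbb{R}$,
\[
|s_{\rwlap}(x)|\le\fnorm+\max_{y\in X}|g(y)|\le 3\fnorm.
\]
\end{theorem}

\begin{proof}
The coefficients $w(v,y)/d_y$ in $g(y)$ sum to at most $1$, so $|g(y)|\le2\fnorm$. This is the second inequality.

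For the first, write $s=s_{\rwlap}$ and $u=\rwlap s$. There is nothing to prove if $|s(x)|\le\fnorm$, so after changing the sign of $f$ if necessary, we may assume that $s(x)>\fnorm$. By Lemma~\ref{lem:mean}, some neighbor $y$ of $x$ has $u(x)\le u(y)$. Since $u(x)$ is $s(x)$ minus an average of data values, and since $f(y)<s(x)$,
\[
s(x)-\fnorm\;\le\;u(x)\;\le\;u(y)\;=\;g(y)+\frac{w(x,y)}{d_y}\bigl(f(y)-s(x)\bigr)\;\le\;g(y).
\qedhere
\]
\end{proof}

\begin{example}
The constant $3$ cannot be lowered. On the real line, take the path with vertices $-1-\epsilon,\,-1,\,0,\,1,\,1+\epsilon$, where $x=0$ and $\epsilon>0$. Let $f(\pm1)=1$ and $f(\pm(1+\epsilon))=-1$. With $t=s_{\rwlap}(0)-1$, equation \eqref{eq:mean} reads $t=(2-\epsilon t)/(1+\epsilon)$. Hence $s_{\rwlap}(0)=1+2/(1+2\epsilon)$, which tends to $3$ as $\epsilon\to0$.
\end{example}

The standard Laplacian spline has no universal bound of this kind. It is suggested in \cite[Section 4.4]{fwz} that a bound should hold when the data sites are sufficiently uniform. The proof above confirms this, provided that the number of neighbors is also controlled.

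\begin{proposition}\label{prop:std}
Let $\graphx$ have inverse-distance weights. Suppose that $x$ has a neighbor within distance $h$, that edges between data sites have length at least $\delta>0$, and that each neighbor of $x$ is adjacent to at most $N$ data sites. Then
\[
|s_{\lap}(x)|\le\Bigl(1+\frac{2Nh}{\delta}\Bigr)\fnorm.
\]
\end{proposition}

\begin{proof}
Write $s=s_{\lap}$ and $u=\lap s$, and assume as before that $s(x)>\fnorm$. For the neighbor $y$ given by Lemma~\ref{lem:mean},
\[
d_x\bigl(s(x)-\fnorm\bigr)\le u(x)\le u(y)\le d_y\,g(y)\le\frac{2N}{\delta}\fnorm.
\]
It remains to note that $d_x\ge1/h$.
\end{proof}

\begin{example}
Some dependence on $N$ is necessary. Let $x,y,v_1,\dots,v_N$ be the vertices of a regular Euclidean simplex with unit sides, and let $\graphx$ be the star with center $y$, so that we may take $h=\delta=1$. For $f(y)=1$ and $f(v_i)=-1$, equation \eqref{eq:mean} reads $s_{\lap}(x)-1=2N+1-s_{\lap}(x)$. Thus $s_{\lap}(x)=N+1$.
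\end{example}

\subsection{Lipschitz Estimates on Path Subgraphs}\label{sec:lip}

Give each edge $(v,y)$ the length $\rho(v,y)$, and let $C(\cdot)$ denote the Lipschitz constant of a function with respect to the shortest path distance of its graph. Summing along a shortest path shows that this is the largest absolute slope of the function on an edge.

The setting is that of \cite[Section 4.3]{fwz}. Let $x_1,x_2,x_3,x_4$ be a path in $\graph$, and form $\graphx$ by replacing the edge $(x_2,x_3)$ with $(x_2,x)$ and $(x,x_3)$. The point $x$ need not lie on a geodesic. The value at $x$ is computed on the path $\pathx$ with vertices $x_1,x_2,x,x_3,x_4$, and together with $f$ it defines a function $s$ on $\graphx$. When $x_2$ and $x_3$ have no further neighbors, the splines computed on $\pathx$ and on $\graphx$ agree, since the terms of the energy that involve $s(x)$ are the same.

Let $\rho_1,\dots,\rho_4$ be the successive edge lengths of $\pathx$, and let $f_i=f(x_i)$. We work with the four slopes
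\[
a=\frac{f_2-f_1}{\rho_1},\qquad
p=\frac{s(x)-f_2}{\rho_2},\qquad
q=\frac{f_3-s(x)}{\rho_3},\qquad
b=\frac{f_4-f_3}{\rho_4}.
\]
On $\pathx$, the values of $\lap s$ at $x_2,x,x_3$ are $a-p$, $p-q$, $q-b$. Put $C=C(f)$, $\alpha=\rho_2/(\rho_2+\rho_3)$, and $\beta=1-\alpha$. Since $\rho_2+\rho_3\ge\rho(x_2,x_3)$,
\begin{equation}\label{eq:slopes}
|a|\le C,\qquad |b|\le C,\qquad
|\alpha p+\beta q|=\frac{|f_3-f_2|}{\rho_2+\rho_3}\le C.
\end{equation}
The only slopes on $\graphx$ that do not come from edges of $\graph$ are $p$ and $q$. Changing the sign of $f$ negates both, and reversing the path exchanges $p$ with $-q$. In the next two proofs it therefore suffices to bound $p$ from above.

\begin{theorem}[{\cite[Section 4.3]{fwz}}]
In this path setting, $C(s_{\lap})\le\frac43\,C(f)$.
\end{theorem}

\begin{proof}
Equation \eqref{eq:mean} reads $p-q=\beta(a-p)+\alpha(q-b)$, so \eqref{eq:slopes} gives $(1+\beta)p\le(1+\alpha)q+C$. Multiply by $\beta$ and use $\beta q\le C-\alpha p$ to obtain
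\[
(1+\alpha^2+\beta^2)\,p\le2C.
\]
Since $\alpha^2+\beta^2\ge\frac12$, we have $p\le\frac43C$.
\end{proof}

\begin{theorem}[{\cite[Section 4.3]{fwz}}]
In this path setting, $C(s_{\rwlap})\le3\,C(f)$, with strict inequality if $C(f)>0$.
\end{theorem}

\begin{proof}
After multiplication by $d_x$, equation \eqref{eq:mean} reads
\[
p-q=\theta(a-p)+\eta(q-b),
\]
where $\theta=w(x,x_2)/d_{x_2}$ and $\eta=w(x,x_3)/d_{x_3}$, computed in $\pathx$, lie in $(0,1)$. If $p>C$, then \eqref{eq:slopes} forces $a<p$ and $q<C$. Hence $p<q+\eta(q-b)<3C$.
\end{proof}

The last estimate concerns the weighted $k$-nearest neighbor interpolant on the same path. With $r_i$ the distance from $x$ to $x_i$ in $\pathx$, it is defined by
\[
\sknn(x)=\frac1S\sum_{i=1}^4\frac{f_i}{r_i},\qquad S=\sum_{i=1}^4\frac1{r_i}.
\]
This value is already an average, so Lemma~\ref{lem:mean} is not needed.

\begin{theorem}[{\cite[Section 4.3]{fwz}}]
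In this path setting, $C(\sknn)\le3\,C(f)$.
\end{theorem}

\begin{proof}
By \eqref{eq:slopes}, the data are $C$-Lipschitz for the distance in $\pathx$, so $|f_i-f_j|\le C(r_i+r_j)$. For $j\in\{2,3\}$, the slope on the edge $(x,x_j)$ thus satisfies
\[
\frac{|\sknn(x)-f_j|}{r_j}
\le\frac1S\sum_{i\ne j}\frac{|f_i-f_j|}{r_ir_j}
\le\frac CS\sum_{i\ne j}\Bigl(\frac1{r_i}+\frac1{r_j}\Bigr)
\le3C,
\]
because each of the three summands in the last sum is at most $S$.
\end{proof}

Examples showing that all three Lipschitz factors are sharp can be found in \cite[Section 4.3]{fwz}.

\end{document}
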